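\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{\LARGE\bf Learning without Recall on Directed Graphs:\\ A Short Proof by Negative Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a finite, strongly connected directed graph seek to identify one of finitely many states from private signals that take finitely many values and are i.i.d.\ over time. In every period each agent takes over the belief of a randomly chosen neighbor and revises it by Bayes' rule with her own new signal. A theorem of Rahimian, Shahrampour and Jadbabaie states that all agents learn the truth almost surely, provided that every false state can be told from it by some agent. The exponential rate is the average of the agents' relative entropies under the stationary distribution of the matrix of choice probabilities. We give a short and complete proof of both statements from a single lemma. Once a suitable constant is subtracted from each agent's log-belief ratio, a small exponential moment contracts at every step. This gives learning, and adding a linear function of time to the ratios gives the exact rate. The proof uses no law of large numbers, ergodic theorem, martingale or concentration inequality. It allows periodic networks, correlation across agents and infinite relative entropies.
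\end{abstract}

\section{Introduction \& Background}

In distributed detection, the evidence needed to identify an unknown state is spread over the nodes of a network. An agent's own signals may have the same distribution under several states, and then she can separate those states only with the help of others. Since fully Bayesian reasoning about the neighbors' opinions is costly, much of the literature studies simple rules that combine a local Bayesian step with an average of neighboring beliefs \cite{JMST,LJS,NOU}.

Rahimian, Shahrampour and Jadbabaie \cite{RSJ} proposed a rule with no averaging, called \emph{gossips without recall}, in which an agent uses the belief of one random neighbor as her prior. Their main result is almost-sure learning under strong connectivity and global identifiability, together with a formula for the rate. They write a log-belief ratio as a sum along a random walk that runs backward in time, and then appeal to recurrence, the strong law of large numbers and the ergodic theorem. The closest later work is that of \.{I}nan, Kayaalp, Telatar and Sayed \cite{IKTS}, who treat a family of related rules, assuming a self-loop and finite relative entropies. For the rule in which beliefs are replaced they give a short proof along the same lines, which is the shortest earlier argument we know. For symmetric random weights with positive diagonals, Bajovi\'c \cite{Bajovic} derives almost-sure convergence from large deviation estimates.

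The random walk argument needs one more step than it appears to. The walk that represents the belief at time $t$ starts at time $t$, so it is a different walk for each $t$, whereas the limit theorems concern a single trajectory. Reversing the time index, as in \cite{IKTS}, produces a single trajectory whose partial sums have the correct law at each fixed time. Their joint law, however, is in general not the correct one. For instance, if two agents with independent signals always copy each other, then an agent's beliefs at consecutive times depend on disjoint sets of signals and are independent, while consecutive partial sums differ in just one term. By itself, therefore, the argument gives convergence in probability. It can be completed by the Borel--Cantelli lemma and a summable tail bound, such as the large deviation estimate in \cite{IKTS} or a Hoeffding inequality for Markov chains \cite{Moulos}.

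In this paper we prove the learning theorem and the rate formula of \cite{RSJ}, under the same hypotheses, directly from the one-step update. We solve one system of linear equations, choose a small exponent and sum a geometric series. The walk, its visit times, the limit theorems and the tail bound all drop out, and almost-sure convergence follows because a nonnegative series with finite mean has terms that tend to zero. The devices involved are known. Exponential moment bounds go back at least to Chernoff \cite{Chernoff}, and the matrix of such moments for the replacement rule appears in \cite{IKTS}. The link between small moments and almost-sure stability of scalar jump linear systems is studied by Fang, Loparo and Feng \cite{FLF}. Correcting a drift by a solution of Poisson's equation is standard for Markov chains \cite{GO}, and is combined with small powers in the stability theory of regime-switching diffusions \cite{KZY}. Deducing a strong law from a one-sided statement is also a familiar step; see, e.g., \cite{Curien}. Our contribution is to arrange these devices into a proof that works on the beliefs themselves, forward in time.

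Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} proves the lemma, deduces learning and its rate, and ends by computing the rates for the example of \cite{RSJ}. Section~\ref{sec:conclusions} concludes.

\section{The Model}\label{sec:model}

\paragraph*{Notation} We write $[n]=\{1,\ldots,n\}$ and use boldface for random quantities. Logarithms are natural, with $\log 0=-\infty$ and $e^{-\infty}=0$. The agents are the nodes of a strongly connected digraph $\mathcal{G}=([n],\mathcal{E})$, and agent $i$ can observe the agents in $\mathcal{N}(i)=\{j:(j,i)\in\mathcal{E}\}$.

\paragraph*{The Environment} The state belongs to a finite set $\Theta$, on which the agents share a strictly positive prior $\nu$. We fix the true state $\theta$, and all probabilities and expectations are conditional on it.

\paragraph*{Signals and Choices} At each time $t\ge0$, agent $i$ receives a signal $\bs_{i,t}$ from a finite set $\mathcal{S}_i$. Its law under a state $\hat\theta$ is $\ell_i(\cdot\mid\hat\theta)$. At each time $t\ge1$ she also chooses an agent $\bsig_{t,i}\in\mathcal{N}(i)\cup\{i\}$, with
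\[
\mathbb{P}\{\bsig_{t,i}=j\}=p_{i,j},\qquad p_{i,j}>0\ \text{ for } j\in\mathcal{N}(i).
\]
The pairs of vectors $(\bs_t,\bsig_t)$, $t\ge1$, are i.i.d.\ and independent of $\bs_0$. Within one period, any dependence among signals and choices is allowed. The stochastic matrix $P=[p_{i,j}]$ is irreducible, so it has a unique stationary distribution $\overline\pi=\overline\pi P$, whose entries $\pi_i$ are positive \cite[Section 1.7]{Norris}. It may be periodic, and its diagonal may vanish.

\paragraph*{Beliefs} The belief $\bmu_{i,t}$ of agent $i$ is a probability distribution on $\Theta$. Under gossips without recall,
\begin{equation}\label{eq:update}
\begin{aligned}
\bmu_{i,0}(\hat\theta)&\propto\nu(\hat\theta)\,\ell_i(\bs_{i,0}\mid\hat\theta),\\
\bmu_{i,t}(\hat\theta)&\propto\bmu_{\bsig_{t,i},\,t-1}(\hat\theta)\,\ell_i(\bs_{i,t}\mid\hat\theta),\qquad t\ge1.
\end{aligned}
\end{equation}
Almost surely every observed signal has positive likelihood under $\theta$. By induction, the beliefs are then well defined and $\bmu_{i,t}(\theta)>0$. Agent $i$ \emph{learns the truth} if $\bmu_{i,t}(\theta)\to1$.

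\section{Gossip without Recall Updates: Learning and Its Rate from a Negative Drift}\label{sec:main}

Fix a false state $\check\theta\ne\theta$ and set
\[
\bx_{i,t}=\log\frac{\bmu_{i,t}(\check\theta)}{\bmu_{i,t}(\theta)},\qquad
\blam_{i,t}=\log\frac{\ell_i(\bs_{i,t}\mid\check\theta)}{\ell_i(\bs_{i,t}\mid\theta)}.
\]
Both take values in $[-\infty,\infty)$, and \eqref{eq:update} gives
\begin{equation}\label{eq:rec}
\bx_{i,t}=\blam_{i,t}+\bx_{\bsig_{t,i},\,t-1},\qquad t\ge1.
\end{equation}
We first show that any recursion of this form tends to $-\infty$ if its increments have a negative mean under the weights $\overline\pi$.

\begin{lemma}[Negative Drift]\label{lem:drift}
Let $\bx_t$ be any process satisfying \eqref{eq:rec}, where the pairs $(\blam_t,\bsig_t)$, $t\ge1$, are i.i.d.\ and independent of $\bx_0$, and $\mathbb{P}\{\bsig_{t,i}=j\}=p_{i,j}$. Suppose that the entries of $\blam_t$ and $\bx_0$ take finitely many values in $[-\infty,\infty)$. If $\sum_i\pi_i\,\E\blam_{i,1}<0$, then $\bx_{i,t}\to-\infty$ almost surely for every $i$.
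\end{lemma}

\begin{proof}
\emph{Step 1: make the drift negative at every node.} If $Ph=h$, then a maximum of $h$ at $i$ is also attained at every $j$ with $p_{i,j}>0$, so $h$ is constant. Hence $I-P$ has rank $n-1$. Since $\overline\pi(I-P)=0$, its range is exactly $\{g\in\mathbb{R}^n:\overline\pi g=0\}$. By hypothesis we can pick real numbers $g_i>\E\blam_{i,1}$ with $\overline\pi g=0$. Solve $h-Ph=g$ and put
\[
\by_{i,t}=\bx_{i,t}-h_i,\qquad \bxi_{i,t}=\blam_{i,t}+h_{\bsig_{t,i}}-h_i .
\]
Then $\by_{i,t}=\bxi_{i,t}+\by_{\bsig_{t,i},\,t-1}$ and $\E\bxi_{i,t}=\E\blam_{i,1}-g_i<0$.

\emph{Step 2: choose a small exponent.} As $\alpha\downarrow0$, we have $(e^{\alpha u}-1)/\alpha\to u$ for each $u\in[-\infty,\infty)$. Since $\bxi_{i,1}$ takes finitely many values, $(\E e^{\alpha\bxi_{i,1}}-1)/\alpha\to\E\bxi_{i,1}<0$. We can therefore fix $\alpha>0$ with $\rho:=\max_i\E e^{\alpha\bxi_{i,1}}<1$.

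\emph{Step 3: sum a geometric series.} Let $M_t=\max_i\E e^{\alpha\by_{i,t}}$, and note that $M_0<\infty$. The pair $(\bxi_{i,t},\bsig_{t,i})$ is independent of $\by_{t-1}$, so
\begin{equation}\label{eq:step}
\begin{aligned}
\E e^{\alpha\by_{i,t}}
&=\sum_{j=1}^n\E\bigl[e^{\alpha\bxi_{i,t}}1_{\{\bsig_{t,i}=j\}}\bigr]\,\E e^{\alpha\by_{j,t-1}}\\
&\le\rho M_{t-1}.
\end{aligned}
\end{equation}
Thus $M_t\le\rho^tM_0$, and $\sum_t e^{\alpha\by_{i,t}}$ has finite expectation. The series is then almost surely finite, so its terms tend to zero. This says that $\bx_{i,t}\to-\infty$.
\end{proof}

We now return to the beliefs. By the definition of relative entropy, $\E\blam_{i,t}=-d_i$, where
\[
d_i=D_{KL}\bigl(\ell_i(\cdot\mid\theta)\,\big\|\,\ell_i(\cdot\mid\check\theta)\bigr)\in[0,\infty]
\]
vanishes exactly when the two laws agree \cite[Theorem 2.6.3]{CT}. The weighted mean in Lemma~\ref{lem:drift} is thus $-K(\check\theta)$, where
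\[
K(\check\theta)=\sum_{i=1}^n\pi_i\,d_i .
\]

\begin{definition}[Global Identifiability \cite{RSJ}]
The truth is globally identifiable if for each $\check\theta\ne\theta$ some agent $m$ has $d_m>0$.\footnote{The inequality is misprinted as $<0$ in \cite[Definition 1]{RSJ}; the accompanying text gives the meaning used here.}
\end{definition}

Since all $\pi_i$ are positive, this condition says that $K(\check\theta)>0$ for each false state. Lemma~\ref{lem:drift} then gives $\bmu_{i,t}(\check\theta)\le e^{\bx_{i,t}}\to0$ almost surely. There are finitely many false states, so we have proved \cite[Theorem 1]{RSJ}.

\begin{theorem}[Almost-Sure Learning]\label{thm:learning}
In the model of Section~\ref{sec:model}, if the truth is globally identifiable, then $\bmu_{i,t}(\theta)\to1$ almost surely for every agent $i$.
\end{theorem}

The same lemma gives the exact rate. Write $K=K(\check\theta)$. For a real number $c<K$, the process $\bx_{i,t}+ct$ satisfies \eqref{eq:rec} with increments $\blam_{i,t}+c$, whose weighted mean is $c-K<0$. It therefore tends to $-\infty$, and
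\[
\limsup_{t\to\infty}\bx_{i,t}/t\le-c\quad\text{almost surely.}
\]
For a real number $c>K$, every $d_i$ must be finite, so $\blam_t$ and $\bx_0$ have finite entries. The process $-\bx_{i,t}-ct$ satisfies \eqref{eq:rec} with increments $-\blam_{i,t}-c$, whose weighted mean is $K-c<0$. It also tends to $-\infty$, and
\[
\liminf_{t\to\infty}\bx_{i,t}/t\ge-c\quad\text{almost surely.}
\]
Letting $c$ run through the rationals proves the rate formula of \cite{RSJ}. When $K=\infty$, the first bound alone suffices.

\begin{theorem}[Asymptotic Rate]\label{thm:rate}
In the model of Section~\ref{sec:model}, for every agent $i$ and every $\check\theta\ne\theta$, almost surely
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}\frac1t\log\frac{\bmu_{i,t}(\check\theta)}{\bmu_{i,t}(\theta)}=-\sum_{m=1}^n\pi_m\,d_m ,
\end{equation}
where the right side may be $-\infty$.
\end{theorem}

This completes the proof of both results. The next two remarks are not needed for it.

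\begin{remark}
If only Theorem~\ref{thm:learning} is wanted, one can skip Steps 1 and 2 and take square roots, as in Kakutani's classical argument \cite{Kakutani}. With $h=0$ and $\alpha=1/2$, the equality in \eqref{eq:step} reads $u_t=Qu_{t-1}$, where $u_{i,t}=\E e^{\bx_{i,t}/2}$ and $q_{i,j}=\E[e^{\blam_{i,1}/2}1_{\{\bsig_{1,i}=j\}}]$. If $d_i=0$, row $i$ of $Q$ equals row $i$ of $P$. If $d_i>0$, its sum is $\sum_s\sqrt{\ell_i(s\mid\theta)\ell_i(s\mid\check\theta)}<1$, by the Cauchy--Schwarz inequality. From any agent, at most $n-1$ steps along positive entries of $P$ lead to an agent of the second kind. Hence every row sum of $Q^n$ is less than one, and $\sum_t e^{\bx_{i,t}/2}$ again has finite expectation.
\end{remark}

\begin{remark}\label{rem:root}
Suppose that all $d_i$ are finite, and weaken strong connectivity to the existence of a \emph{root}, an agent from whom every agent can be reached in $\mathcal{G}$. In Step 1, a solution of $Ph=h$ attains both its maximum and its minimum at the root, so it is still constant. Thus $I-P$ has rank $n-1$ and $\overline\pi$ is still unique, although some of its entries may vanish. For finite $d_i$, the proofs of Lemma~\ref{lem:drift} and Theorem~\ref{thm:rate} use connectivity nowhere else. Formula \eqref{eq:rate} therefore remains true.
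\end{remark}

\begin{example}[The Eight-Agent Network of \cite{RSJ}]
The neighborhoods of agents $1,\ldots,8$ are, in order,
\[
\{3\},\ \{1,4\},\ \{2\},\ \{3,5\},\ \{2\},\ \{3\},\ \{1\},\ \{7\},
\]
and neighbors are chosen uniformly. Signals are binary, $\Theta=\{1,2,3\}$ and $\theta=1$. The probabilities of the signal $0$ are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
agent & $\hat\theta=1$ & $\hat\theta=2$ & $\hat\theta=3$\\ \hline
$1$ & $1/3$ & $1/3$ & $1/5$\\ \hline
$2$ & $1/2$ & $2/3$ & $1/2$\\ \hline
$3,\ldots,8$ & $1/4$ & $1/4$ & $1/4$\\ \hline
\end{tabular}
\end{center}
This network is not strongly connected, since no path leads from agents $6$, $7$ or $8$ to the first five. Agent $1$ is a root, however, so Remark~\ref{rem:root} applies. The stationary distribution is $\overline\pi=\frac1{12}(2,4,3,2,1,0,0,0)$. Only agent $2$ can tell state $2$ from the truth, and only agent $1$ can tell state $3$ from it, which gives
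\[
K(2)=\tfrac16\log\tfrac98\approx0.0196,\quad
K(3)=\tfrac1{18}\log\tfrac{125}{108}\approx0.0081 .
\]
All eight agents therefore learn the truth almost surely, and they all discard the two false states at these rates, as the simulations in \cite{RSJ} suggest.
\end{example}

\section{Concluding Remarks}\label{sec:conclusions}

We gave an elementary proof of almost-sure learning, and of its exact rate, for gossips without recall with finitely many states and signals, a strongly connected network and a globally identifiable truth. The network enters through one linear system, which converts a drift that is negative on average into one that is negative at every node. The randomness enters through the one-step inequality \eqref{eq:step}, which uses only the independence of the current period from the past. Because the resulting bounds are summable in time, no separate argument is needed to pass from fixed times to almost-sure convergence.

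\end{document}
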